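# THE CRITICAL LEVEL OF NONSUMMABLE ERRORS IN THE SHRINKING PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the persistent projection errors of the shrinking projection method on a Hilbert space may be without causing any loss in the limit. The resolvent parameters are assumed to be bounded and bounded away from zero. We show that every proper lower semicontinuous convex function with a minimizer has a critical error level. Up to this level the residuals always tend to zero. Above it they need not, for a suitable anchor and parameter. The level is a radius of compactness of the Yosida approximation, can be read from the conjugate function, and takes every value in $[0,\infty]$. For real-valued functions it also governs the convergence of the function values. For extended-valued functions we determine the level for the values as well, and show that it can depend on the half-spaces used in the method.

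*Key words and phrases.* Resolvent, shrinking projection method, nonsummable errors, conjugate function, compactness.

## 1. Introduction

The problem studied here is the minimization of a proper lower semicontinuous convex function $f:H\to\,]-\infty,+\infty]$ on a real Hilbert space $H$. We assume that the set $S$ of its minimizers is nonempty. For $\rho>0$, the resolvent

$$J_\rho x=\operatorname*{argmin}_{y\in H}\Big(\rho f(y)+\tfrac12\|y-x\|^2\Big)$$

is a nonexpansive mapping whose fixed point set is $S$.

Iterating the resolvent gives the weakly convergent proximal point algorithm [12, 13]. The shrinking projection method of Takahashi, Takeuchi, and Kubota [15] instead projects a fixed anchor onto a decreasing sequence of convex sets, and converges strongly. Kimura [8, 9] admitted errors in these projections which need not even tend to zero. For minimization he proved the following.

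**Theorem 1.1** (Kimura [10]). *Let $u\in H$, $\delta_n\ge0$, and $\inf_n\rho_n>0$. Put $\delta_0=\limsup_n\delta_n$ and $\rho_0=\liminf_n\rho_n$. Suppose that $C_1=H$ and, for $n\in\mathbb N$,*

$$\begin{aligned}&x_n\in C_n,\qquad \|u-x_n\|^2\le d(u,C_n)^2+\delta_n^2,\\&C_{n+1}=\{z\in C_n:\|J_{\rho_n}x_n-z\|\le\|x_n-z\|\}.\end{aligned}$$

*Then $\limsup_n\|x_n-J_{\rho_n}x_n\|\le2\delta_0$ and*

$$\limsup_{n\to\infty}f(J_{\rho_n}x_n)-\min f\le\frac{4\delta_0(2d(u,S)+\delta_0)}{\rho_0}.$$

The first bound is the one proved in [10]. The statement printed there has $\delta_0$ in place of $2\delta_0$, which is too small by Example 5.2.

Ibaraki [4] obtained estimates of this kind for monotone operators, using a different half-space. Ibaraki and Saejung [6] treated cutter type mappings. Takeuchi [16] and Ibaraki [5] obtained strong convergence by confining the inexact points to allowable ranges. For nonsummable errors in the proximal point algorithm, see [11, 18].

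The bounds in Theorem 1.1 are positive whenever $\delta_0>0$, and they do not say whether a given function really suffers from the errors. We therefore ask: *for a given $f$, which error levels cause no loss at all in the limit?* To our knowledge, this has not been considered. The answer involves the conjugate function $f^*$.

**Theorem 1.2.** *Let $0\le\delta<\infty$. Consider all sequences generated as in Theorem 1.1, with arbitrary $u\in H$, with $0<\inf_n\rho_n\le\sup_n\rho_n<\infty$, and with $\delta_0\le\delta$. The following are equivalent.*

1. *Every such sequence satisfies $\|x_n-J_{\rho_n}x_n\|\to0$.*
2. *$I-J_1$ maps every closed ball of radius $\delta$ into a compact set.*
3. *Whenever $v_n$ converges weakly to $v$,*
$$\liminf_{n\to\infty}f^*(v_n)\ge f^*(v)+\delta\liminf_{n\to\infty}\|v_n-v\|.$$

*If $f$ is real-valued, they are also equivalent to:*

4. *Every such sequence satisfies $f(J_{\rho_n}x_n)\to\min f$.*

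The resulting critical level can be finite and positive. For the $\varepsilon$-insensitive loss $\sum_i\max\{|x^i|-\varepsilon,0\}$ on $\ell^2$, with $\varepsilon>0$, it equals $\varepsilon$.

We prove the equivalence of (1) and (2) for maximal monotone operators, and for a family of half-spaces containing those of [4] and [10]. It is remarked in [10] that these two constructions differ. For the residuals the difference turns out to be immaterial. For the function values, the half-space of [10] tolerates either the same errors as that of [4] or no positive level at all. For the Dirichlet energy, the half-space of [4] tolerates all bounded errors, while that of [10] tolerates no positive level.

The idea that compactness forces the residuals of a cutting scheme to vanish goes back to Kelley [7]. Our main work is the converse, at the exact radius. Condition (3) is an analogue for convex functions of the Lipschitz weak-star Kadec–Klee property of Godefroy, Kalton, and Lancien [3].

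## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball, and $P_C$ for the metric projection. We put $t_+=\max\{t,0\}$ and $\inf\emptyset=\infty$. If $x_n\rightharpoonup w$, then for every $z\in H$,

$$\|x_n-z\|^2=\|x_n-w\|^2+\|w-z\|^2+o(1).\tag{2.1}$$

The standard facts recalled next can be found in [1]. Let $A$ be a maximal monotone operator on $H$ with $S=A^{-1}0\ne\emptyset$. The mappings $J_\rho=(I+\rho A)^{-1}$ and $R_\rho=I-J_\rho$ are nonexpansive, and $R_\rho x/\rho\in AJ_\rho x$. If $v\in Ay$, then $J_\rho(y+\rho v)=y$. Monotonicity gives

$$\langle x-q,R_\rho x\rangle\ge\|R_\rho x\|^2\qquad(x\in H,\ q\in S).\tag{2.2}$$

The minimization problem is the case $A=\partial f$, and then we put $m=\min f$. The conjugate $f^*(v)=\sup_y(\langle y,v\rangle-f(y))$ is weakly lower semicontinuous. We have $f(y)+f^*(v)\ge\langle y,v\rangle$, with equality exactly when $v\in\partial f(y)$. The Moreau envelope

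$$F_\rho(x)=\min_{y\in H}\Big(f(y)+\frac{\|x-y\|^2}{2\rho}\Big)=f(J_\rho x)+\frac{\|R_\rho x\|^2}{2\rho}$$

is convex, has gradient $R_\rho/\rho$, and satisfies

$$\langle x,v\rangle-f^*(v)-\frac\rho2\|v\|^2\le F_\rho(x)\le f(x)\qquad(x,v\in H).\tag{2.3}$$

It follows that $f\circ J_\rho$ is Lipschitz on bounded sets.

**Theorem 2.1** (Tsukada [17]). *Let $K_j$ and $K$ be nonempty closed convex subsets of $H$. Suppose that $d(z,K_j)\to0$ for every $z\in K$, and that every weak cluster point of a sequence $z_j\in K_j$ lies in $K$. Then $P_{K_j}u\to P_Ku$ for every $u\in H$.*

This applies in particular to a decreasing sequence with nonempty intersection $K$.

A *test sequence* is a sequence $\sigma=\{(y_n,v_n)\}$ such that $v_n\in Ay_n$, $y_n\rightharpoonup y$, $v_n\rightharpoonup v$, and the limits

$$a=\lim_n\|y_n-y\|,\qquad b=\lim_n\|v_n-v\|,\qquad c=\lim_n\langle y_n-y,v_n-v\rangle$$

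exist. If $A=\partial f$, we also require that $\ell=\lim_nf(y_n)$ exist. We write $a(\sigma)$ and so on when necessary. Every bounded sequence in the graph of $A$ has a subsequence which is a test sequence. For $\ell$, this follows from

$$m\le f(y_n)\le m+\langle y_n-q,v_n\rangle\qquad(q\in S).\tag{2.4}$$

The next lemma is essentially due to Brezis, Crandall, and Pazy [2].

**Lemma 2.2.** *Every test sequence satisfies $0\le c\le ab$. If $c=0$, then $v\in Ay$.*

*Proof.* If $v'\in Ay'$, then

$$0\le\lim_n\langle y_n-y',v_n-v'\rangle=\langle y-y',v-v'\rangle+c.$$

Taking $(y',v')=(y_k,v_k)$ and letting $k\to\infty$ gives $c\ge0$. If $c=0$, maximality gives $v\in Ay$. The bound $c\le ab$ is the Cauchy–Schwarz inequality. □

If $\{(y_n,v_n)\}$ is a test sequence, $\rho_n\to\rho$, and $x_n=y_n+\rho_nv_n$, then $x_n\rightharpoonup w=y+\rho v$ and

$$\begin{gathered}\|x_n-w\|^2\to a^2+2\rho c+\rho^2b^2,\\ \langle x_n-w,v_n\rangle\to c+\rho b^2,\qquad\|v_n\|^2\to\|v\|^2+b^2.\end{gathered}\tag{2.5}$$

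We now describe the scheme. Fix $\kappa\in\,]0,1]$ and put

$$D_\rho(x)=\{z\in H:\langle x-z,R_\rho x\rangle\ge\kappa\|R_\rho x\|^2\}.$$

Let $u\in H$, $0<\inf_n\rho_n\le\sup_n\rho_n<\infty$, $\delta_n\ge0$, and $\delta_0=\limsup_n\delta_n<\infty$. A *run* is a sequence $\{x_n\}$ such that $C_1=H$ and

$$x_n\in C_n,\qquad\|u-x_n\|^2\le d(u,C_n)^2+\delta_n^2,\qquad C_{n+1}=C_n\cap D_{\rho_n}(x_n).$$

The words "every run" include every such choice of $u$ and $\{\rho_n\}$. The value $\kappa=1/2$ gives the scheme of Theorem 1.1. The value $\kappa=1$ gives the half-space of [4], which is also that of Solodov and Svaiter [14]. By (2.2), $S\subset C_n$ for all $n$.

The following localization is taken from the proof in [10].

**Lemma 2.3.** *For a run, put $C_0=\bigcap_{n\ge1}C_n$. Then*

$$\|x_n-P_{C_n}u\|\le\delta_n,\qquad\|x_n-P_Su\|\le d(u,S)+\delta_n,\qquad\limsup_n\|x_n-P_{C_0}u\|\le\delta_0,$$

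*and every weak cluster point of $\{x_n\}$ lies in $C_0$.*

*Proof.* For $z\in C_n$ we have $\|z-P_{C_n}u\|^2\le\|u-z\|^2-d(u,C_n)^2$. Taking $z=x_n$ and $z=P_Su$ gives the first two inequalities. Theorem 2.1 gives the third. The last assertion holds because the sets $C_n$ are decreasing and weakly closed. □

## 3. Locating the critical level of errors

In this section $A$ is any maximal monotone operator with a zero. We define

$$\theta=\theta(A)=\inf\{a(\sigma):\sigma\text{ is a test sequence with }b(\sigma)>0\}\in[0,\infty].$$

We first identify this number as a radius of compactness, which is therefore independent of $\rho$.

**Proposition 3.1.** *For $\rho>0$ and $0\le\delta<\infty$, the following are equivalent.*

- (a) *$\delta\le\theta$.*
- (b) *$R_\rho x_n\to R_\rho w$ whenever $x_n\rightharpoonup w$ and $\limsup_n\|x_n-w\|\le\delta$.*
- (c) *$R_\rho$ maps every closed ball of radius $\delta$ into a compact set.*

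*Moreover, every test sequence with $b>0$ satisfies $c\ge\theta b$.*

*Proof.* Assume (a), and let $\{x_n\}$ be as in (b). Consider any subsequence along which $(J_\rho x_n,R_\rho x_n/\rho)$ is a test sequence. By (2.5), $b>0$ would imply $a<\delta\le\theta$, which is impossible. Hence $b=c=0$ and $v\in Ay$. Since $y+\rho v=w$, the subsequence of $R_\rho x_n$ converges to $\rho v=R_\rho w$. This proves (b).

Weak compactness and (2.1) show that (b) implies (c).

Assume (c), and take a test sequence with $b>0$. After discarding finitely many terms, put

$$e_n=\frac{v_n-v}{\|v_n-v\|},\qquad x_n=y+\rho v+\delta e_n.$$

Along a subsequence, $v_n'=R_\rho x_n/\rho$ converges strongly to some $v'$. Since $v_n'\in A(x_n-\rho v_n')$,

$$0\le\big\langle\rho(v-v_n')+\delta e_n-(y_n-y),\ (v_n'-v)-(v_n-v)\big\rangle\to-\rho\|v-v'\|^2-\delta b+c.$$

Thus $\delta b\le c\le ab$, and (a) follows.

Finally, if some test sequence has $b>0$, then $\theta<\infty$. The preceding argument with $\delta=\theta$ gives $c\ge\theta b$. □

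**Theorem 3.2.** *Every run satisfies*

$$\limsup_{n\to\infty}\|x_n-J_{\rho_n}x_n\|\le\sqrt{\frac{\delta_0(\delta_0-\theta)_+}{\kappa}}.\tag{3.1}$$

*If $\delta_0\le\theta$, then the residuals $x_n-J_{\rho_n}x_n$ tend to zero, every weak cluster point of $\{x_n\}$ lies in $S$, and*

$$\limsup_{n\to\infty}\|x_n-P_Su\|\le\delta_0.$$

*Proof.* Put $y_n=J_{\rho_n}x_n$ and $v_n=R_{\rho_n}x_n/\rho_n$. These sequences are bounded by Lemma 2.3 and (2.2). Consider any subsequence along which $\rho_n\to\rho$ and $(y_n,v_n)$ is a test sequence. Along it, $x_n\rightharpoonup w=y+\rho v\in C_0$. Lemma 2.3, (2.1), and (2.5) give

$$a^2+2\rho c+\rho^2b^2\le\delta_0^2.\tag{3.2}$$

Since $w\in D_{\rho_n}(x_n)$, we have $\kappa\rho_n\|v_n\|^2\le\langle x_n-w,v_n\rangle$. The right-hand side differs from $\langle x_n-w,v_n-v\rangle$ by $o(1)$. Hence

$$\kappa\rho(\|v\|^2+b^2)\le c+\rho b^2\le\delta_0b.\tag{3.3}$$

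The squared residuals along the subsequence tend to $\rho^2(\|v\|^2+b^2)\le\delta_0\rho b/\kappa$. If $b>0$, then $c\ge\theta b$, so (3.3) gives $\rho b\le\delta_0-\theta$. In either case $\rho b\le(\delta_0-\theta)_+$, which proves (3.1).

If $\delta_0\le\theta$, then $v=0$ and $b=c=0$ for every such subsequence. Thus $w=y\in S$ by Lemma 2.2. For $p=P_Su$, the inequality $d(u,C_n)\le\|u-p\|$ gives

$$\|x_n-p\|^2\le\delta_n^2-2\langle x_n-p,p-u\rangle.$$

Every weak cluster point $w$ satisfies $\langle w-p,p-u\rangle\ge0$, and the last assertion follows. □

For the converse we construct runs in which the exact projection never moves. A *stalled $(\rho,\delta)$-run* is a run with $\rho_n=\rho$, $\delta_n=\delta$, and $P_{C_n}u=u$ for all $n$.

**Lemma 3.3.** *Let $\rho,\delta>0$, $z_k\rightharpoonup w$, and $\limsup_k\|z_k-w\|<\delta$. Suppose that $w\in S$ or that*

$$\liminf_{k\to\infty}\big(\langle z_k-w,R_\rho z_k\rangle-\kappa\|R_\rho z_k\|^2\big)>0.\tag{3.4}$$

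*Then there is a stalled $(\rho,\delta)$-run with $u=w$ such that $x_n-z_{k_n}\to0$ for some $k_1<k_2<\cdots$.*

*Proof.* Suppose that $x_1,\dots,x_{n-1}$ have been chosen and that $w\in C_n$. Let $Q$ be the orthogonal projection onto the span of $R_\rho x_1,\dots,R_\rho x_{n-1}$, and put

$$z_k'=z_k-Q(z_k-w).$$

The vector $z_k'-w$ is orthogonal to this span, so $z_k'\in C_n$. Since $Q$ has finite rank, $z_k'-z_k\to0$.

For large $k$ we therefore have $\|z_k'-w\|\le\delta$, $\|z_k'-z_k\|\le1/n$, and $w\in D_\rho(z_k')$. The last property follows from (2.2) if $w\in S$, and from (3.4) and nonexpansiveness otherwise. Choose such a $k=k_n$, larger than the previous indices, and put $x_n=z_{k_n}'$. Then $w\in C_{n+1}$, and the induction continues. □

**Remark 3.4.** If $w\in S$, a run with $x_n-z_{k_n}\to0$ exists for every anchor $u$ with $P_Su=w$, although it need not be stalled. Begin with exact projections. By Theorem 3.2, after finitely many steps

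$$\|u-w\|^2+\limsup_k\|z_k-w\|^2<d(u,C_n)^2+\delta^2.$$

By (2.1), the construction above can be started from there.

**Lemma 3.5.** *Suppose that a test sequence has $a<\delta$ and $c>0$. Then, for all sufficiently small $\rho>0$, there is a stalled $(\rho,\delta)$-run with $\liminf_n\|R_\rho x_n\|>0$. If $A=\partial f$, this run satisfies $f(J_\rho x_n)\to\ell$.*

*Proof.* Put $z_k=y_k+\rho v_k$ and $w=y+\rho v$. By (2.5), $\lim_k\|z_k-w\|<\delta$ for small $\rho$. The expression in (3.4) tends to

$$\rho c+\rho^2b^2-\kappa\rho^2(\|v\|^2+b^2),$$

which is positive for small $\rho$. Apply Lemma 3.3. The conclusions follow from $R_\rho z_k=\rho v_k$, $b>0$, $J_\rho z_k=y_k$, and the Lipschitz continuity of $R_\rho$ and $f\circ J_\rho$ on bounded sets. □

It remains to handle noncompactness which occurs only with $c=0$. The next lemma shows that such noncompactness is visible at every point, and hence at a zero of $A$.

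**Lemma 3.6.** *Let $r>0$, and suppose that $c=0$ for every test sequence with $a\le r$. Then the function*

$$h(w)=\sup\Big\{\limsup_k\|R_1(w+\xi_k)-R_1w\|:\xi_k\rightharpoonup0,\ \limsup_k\|\xi_k\|\le r\Big\}$$

*is constant on $H$.*

*Proof.* Write $J=J_1$ and $R=R_1$. Clearly $0\le h\le r$. For a point $w$ and a sequence $\{\xi_k\}$ as in the definition, put

$$\eta_k=J(w+\xi_k)-Jw,\qquad\zeta_k=R(w+\xi_k)-Rw,$$

so that $\eta_k+\zeta_k=\xi_k$. Every test subsequence of $(J(w+\xi_k),R(w+\xi_k))$ has $a\le r$ by (2.5), and thus $c=0$. By Lemma 2.2, its weak limit is $(Jw,Rw)$. Consequently,

$$\eta_k\rightharpoonup0,\qquad\zeta_k\rightharpoonup0,\qquad\langle\eta_k,\zeta_k\rangle\to0.\tag{3.5}$$

Now fix $w,w'\in H$. Take such sequences $\xi_k',\eta_k',\zeta_k'$ at $w'$, with $\|\zeta_k'\|\to\beta>0$. At $w$, use the weakly null sequence $\xi_k=r\zeta_k'/\|\zeta_k'\|$. Monotonicity and (3.5) give

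$$\begin{aligned}0&\le\langle Jw-Jw'+\eta_k-\eta_k',\ Rw-Rw'+\zeta_k-\zeta_k'\rangle\\&=\langle Jw-Jw',Rw-Rw'\rangle-\langle\eta_k,\zeta_k'\rangle-\langle\eta_k',\zeta_k\rangle+o(1)\\&\le\tfrac14\|w-w'\|^2-r\|\zeta_k'\|+\langle\zeta_k,\zeta_k'-\eta_k'\rangle+o(1).\end{aligned}$$

In the last line we used $J+R=I$ and $\eta_k=\xi_k-\zeta_k$. By (3.5), $\|\zeta_k'-\eta_k'\|^2=\|\xi_k'\|^2+o(1)$. Therefore

$$r\beta\le\tfrac14\|w-w'\|^2+rh(w).$$

Taking the supremum over $\beta$ and using symmetry, we obtain

$$|h(w)-h(w')|\le\frac{\|w-w'\|^2}{4r}.$$

Divide the segment from $w$ to $w'$ into $N$ equal parts and let $N\to\infty$. This gives $h(w)=h(w')$. □

**Theorem 3.7.** *If $\theta<\delta<\infty$, then for some $\rho>0$ there is a stalled $(\rho,\delta)$-run with*

$$\liminf_{n\to\infty}\|x_n-J_\rho x_n\|>0.$$

*Hence, for every $\kappa\in\,]0,1]$, the residuals of every run with $\delta_0\le\delta$ tend to zero if and only if $\delta\le\theta$.*

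*Proof.* Choose $r\in\,]\theta,\delta[$. If some test sequence has $a\le r$ and $c>0$, apply Lemma 3.5.

Otherwise the function $h$ of Lemma 3.6 is constant. Since $r>\theta$, Proposition 3.1 shows that this constant is positive. Take $q\in S$. There is then a sequence $z_k\rightharpoonup q$ with $\limsup_k\|z_k-q\|\le r$ and $\lim_k\|R_1z_k\|>0$. Apply Lemma 3.3 with $\rho=1$.

The final assertion follows by combining this with Theorem 3.2. □

For $\kappa<1$, errors up to the critical level cannot even delay the method arbitrarily long.

**Theorem 3.8.** *Let $\kappa<1$, $\varepsilon>0$, and let $0\le\delta\le\theta$ be finite. Fix $u$ and $\{\rho_n\}$. There is $N\in\mathbb N$ such that every run with these data and with $\sup_n\delta_n\le\delta$ satisfies*

$$\min_{n\le N}\|x_n-J_{\rho_n}x_n\|<\varepsilon.$$

*Proof.* Otherwise, for each $j$ there is a run $\{x_n^j\}$, with sets $C_n^j$, such that $\|R_{\rho_n}x_n^j\|\ge\varepsilon$ for $n\le j$. By Lemma 2.3 and a diagonal argument, we may assume that $x_n^j\rightharpoonup x_n$ as $j\to\infty$ for each $n$. Put $C_n=\bigcap_{k<n}D_{\rho_k}(x_k)$, with $C_1=H$.

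We show by induction that $R_{\rho_n}x_n^j\to R_{\rho_n}x_n$. Suppose that this holds for the indices $k<n$. Then the affine functions

$$g_k^j(z)=\langle x_k^j-z,R_{\rho_k}x_k^j\rangle-\kappa\|R_{\rho_k}x_k^j\|^2$$

converge, uniformly on bounded sets, to the corresponding functions $g_k$ which define $C_n$. Thus weak cluster points of sequences $z_j\in C_n^j$ lie in $C_n$.

For $q\in S$, (2.2) gives $g_k(q)\ge(1-\kappa)\varepsilon^2>0$. Hence, for $z\in C_n$ and $t\in\,]0,1]$, the point $(1-t)z+tq$ lies in $C_n^j$ for large $j$. Theorem 2.1 now gives $P_{C_n^j}u\to P_{C_n}u$. By Lemma 2.3 and (2.1), $\limsup_j\|x_n^j-x_n\|\le\delta$. Proposition 3.1 completes the induction.

The same argument shows that $x_n\in C_n$ and $\|u-x_n\|^2\le d(u,C_n)^2+\delta^2$. So $\{x_n\}$ is a run with $\delta_n=\delta$ whose residuals all have norm at least $\varepsilon$. This contradicts Theorem 3.2. □

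## 4. Approximating the minimum value of convex functions

From now on $A=\partial f$ and $\theta=\theta(\partial f)$. By (2.4), Lemma 2.3, and Theorem 3.2, every run satisfies

$$\limsup_{n\to\infty}f(J_{\rho_n}x_n)-m\le\frac{d(u,S)+\delta_0}{\rho_0}\sqrt{\frac{\delta_0(\delta_0-\theta)_+}{\kappa}},\tag{4.1}$$

where $\rho_0=\liminf_n\rho_n$. We first express $\theta$ through the conjugate function.

**Proposition 4.1.** *For $0\le\delta<\infty$, we have $\delta\le\theta$ if and only if condition* (3) *of Theorem 1.2 holds. In particular, $\theta=\infty$ if and only if bounded subsets of sublevel sets of $f^*$ are relatively compact.*

*Proof.* Assume (3). A test sequence satisfies

$$c=\lim_n\big(f(y_n)+f^*(v_n)\big)-\langle y,v\rangle\ge f(y)+f^*(v)+\delta b-\langle y,v\rangle\ge\delta b.$$

So $a\ge\delta$ whenever $b>0$, that is, $\theta\ge\delta$.

Conversely, let $\delta\le\theta$, and let $\{e_n\}$ be a weakly null sequence of unit vectors. Convexity gives

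$$F_\rho(x+\delta e_n)\le F_\rho(x)+\frac{\delta}{\rho}\langle e_n,R_\rho(x+\delta e_n)\rangle.$$

Proposition 3.1 therefore yields

$$\limsup_nF_\rho(x+\delta e_n)\le F_\rho(x)\qquad(x\in H,\ \rho>0).\tag{4.2}$$

Let $v_n\rightharpoonup v$. By weak lower semicontinuity, we may assume that $\beta=\liminf_n\|v_n-v\|>0$. Take $e_n=(v_n-v)/\|v_n-v\|$. Using (2.3) at the point $x+\delta e_n$, and then (4.2), we get

$$\liminf_nf^*(v_n)\ge\langle x,v\rangle-f(x)+\delta\beta-\frac\rho2\sup_n\|v_n\|^2.$$

Let $\rho\downarrow0$ and take the supremum over $x$. This proves (3).

Finally, (3) holds for every $\delta$ exactly when $f^*(v_n)\to\infty$ for all $v_n\rightharpoonup v$ with $\liminf_n\|v_n-v\|>0$. This is the stated compactness property. □

The values may converge even when the residuals do not; indicator functions are an obvious example. We therefore introduce

$$\begin{aligned}\theta'&=\inf\{a(\sigma):\ell(\sigma)>m,\ b(\sigma)>0\},\\ \theta''&=\inf\{a(\sigma):\ell(\sigma)>m,\ c(\sigma)>0\},\end{aligned}$$

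where $\sigma$ ranges over test sequences. Lemma 2.2 gives $\theta\le\theta'\le\theta''$. The next lemma will allow us to stall the method at a point which is not a minimizer.

**Lemma 4.2.** *Let $0<\kappa<1$, $\delta>0$, and $m<f(x)<\infty$. Suppose that $v_k\rightharpoonup v$, $\|v_k-v\|\to\beta>0$, and*

$$\limsup_kf^*(v_k)<\langle x,v\rangle-f(x)+\delta\beta.\tag{4.3}$$

*Then there is $\gamma>0$ such that, for all sufficiently small $\rho>0$, some sequence $\{z_k\}\subset B(x,\delta)$ with $z_k\rightharpoonup x$ satisfies:*

- (a) *$f(J_\rho z_k)+\frac{1-\kappa}{\rho}\|R_\rho z_k\|^2=f(x)+\gamma$;*
- (b) *$\langle z_k-x,R_\rho z_k\rangle-\kappa\|R_\rho z_k\|^2\ge\rho\gamma$;*
- (c) *$\|R_\rho z_k\|\le s_\rho$, where $s_\rho^2=\rho(f(x)+\gamma-m)/(1-\kappa)$;*
- (d) *$\liminf_kf(J_\rho z_k)>m$.*

*Proof.* Let $3\gamma$ be the difference between the two sides of (4.3). The function

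$$\Phi(z)=f(J_\rho z)+\frac{1-\kappa}{\rho}\|R_\rho z\|^2$$

is continuous. The subgradient inequality at $J_\rho z$, tested at $x$, reads

$$\langle z-x,R_\rho z\rangle-\kappa\|R_\rho z\|^2\ge\rho\big(\Phi(z)-f(x)\big).\tag{4.4}$$

In particular, $\Phi(x)\le f(x)$.

On the other hand, $\Phi\ge F_\lambda$ with $\lambda=\rho/(2(1-\kappa))$. Put $e_k=(v_k-v)/\|v_k-v\|$. For small $\rho$, (2.3) gives

$$\liminf_k\Phi(x+\delta e_k)\ge f(x)+3\gamma-\frac\lambda2\sup_k\|v_k\|^2\ge f(x)+2\gamma.$$

After discarding finitely many indices, the intermediate value theorem provides $t_k\in[0,\delta]$ such that $z_k=x+t_ke_k$ satisfies (a). Then (b) follows from (4.4), and (c) from $f\ge m$.

By (c), every weak cluster point of $\{J_\rho z_k\}$ lies in $B(x,s_\rho)$. Hence

$$\liminf_kf(J_\rho z_k)\ge\inf_{B(x,s_\rho)}f.$$

The right-hand side tends to $f(x)>m$ as $\rho\downarrow0$, which proves (d). □

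**Theorem 4.3.** *Let $0\le\delta<\infty$. For $\kappa<1$, the following are equivalent.*

- (a) *$f(J_{\rho_n}x_n)\to m$ for every run with $\delta_0\le\delta$.*
- (b) *$\delta\le\theta'$.*
- (c) *Whenever $m<f(x)<\infty$, $v_n\rightharpoonup v$, and $\|v_n-v\|\to\beta>0$,*
$$\liminf_nf^*(v_n)\ge\langle x,v\rangle-f(x)+\delta\beta.$$

*For $\kappa=1$, assertion* (a) *holds if and only if $\delta\le\theta''$. In both cases, if* (a) *fails, then some stalled $(\rho,\delta)$-run satisfies $\liminf_nf(J_\rho x_n)>m$.*

*Proof.* Suppose that a run with $\delta_0\le\delta$ violates (a). Choose a subsequence as in the proof of Theorem 3.2, with $\ell>m$. By (2.4),

$$0<\ell-m\le\langle y-q,v\rangle+c\qquad(q\in S).\tag{4.5}$$

If $b=0$, then $c=0$, and (3.3) gives $v=0$, contrary to (4.5). So $b>0$, and (3.2) gives $\theta'\le a<\delta$. This proves that (b) implies (a).

If $\kappa=1$, then (3.3) gives $\rho\|v\|^2\le c$. So (4.5) forces $c>0$, and $\theta''\le a<\delta$. Conversely, if $\delta>\theta''$, Lemma 3.5 gives a stalled run whose values tend to a number greater than $m$. This settles the case $\kappa=1$.

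Let $\kappa<1$ and suppose that (c) fails. Weak lower semicontinuity of $f^*$ shows that $\delta>0$. Along a subsequence, (4.3) then holds with some $\delta'\in\,]0,\delta[$ in place of $\delta$. Lemmas 4.2 and 3.3 give a stalled $(\rho,\delta)$-run with $u=x$ and $\liminf_nf(J_\rho x_n)>m$. Thus (a) implies (c).

Finally, assume (c), and take a test sequence with $b>0$ and $\ell>m$. For large $k$ we may use $x=y_k$ in (c), which gives

$$\langle y,v\rangle+c-\ell=\lim_nf^*(v_n)\ge\langle y_k,v\rangle-f(y_k)+\delta b.$$

Letting $k\to\infty$, we obtain

$$c\ge\delta b.\tag{4.6}$$

Hence $a\ge\delta$, and (b) follows. □

We can now compare the half-spaces.

**Theorem 4.4.** *Either $\theta'=\theta''$ or $\theta'=0$. If $f$ is real-valued, then $\theta=\theta'=\theta''$.*

*Proof.* If $\theta'>0$, choose a finite $\delta\in\,]0,\theta']$. By Theorem 4.3 and (4.6), every test sequence with $\ell>m$ and $b>0$ has $c>0$. Hence $\theta'=\theta''$.

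Let $f$ be real-valued, and therefore continuous. We show that $\theta''\le\delta$ for every finite $\delta>\theta$. By Proposition 4.1, there is a sequence $v_k\rightharpoonup v$ with

$$\|v_k-v\|\to\beta>0,\qquad f^*(v_k)\to L<\infty,\qquad L<f^*(v)+\delta\beta.$$

The set

$$U=\{x\in H:\langle x,v\rangle-f(x)>L-\delta\beta\}$$

is therefore nonempty and open.

We claim that $U\not\subset S$. Otherwise $U=G\cap S$, where $G=\{x:\langle x,v\rangle-m>L-\delta\beta\}$. Then $U$ is open and relatively closed in the connected set $G$, so $G\subset S$. Thus $f$ is constant on a translate of $\{v\}^\perp$, and $f^*=\infty$ outside $\mathbb Rv$. It follows that $v_k\in\mathbb Rv$ for large $k$, which contradicts $\beta>0$.

Take $x\in U\setminus S$ and apply Lemma 4.2 with $\kappa=1/2$. Choose $\varepsilon>0$ such that $f\le f(x)+\gamma/2$ on $B(x,2\varepsilon)$. Then choose $\rho$ so small that the lemma applies and $s_\rho\le\varepsilon$. Pass to a test subsequence

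$$(y_k',v_k')=(J_\rho z_k,R_\rho z_k/\rho),$$

with $y_k'\rightharpoonup y'$, and put $\nu=\lim_k\|v_k'\|$. By (2.5) and Lemma 4.2,

$$a\le\delta,\qquad\ell>m,\qquad\|y'-x\|\le\varepsilon,\qquad\rho\nu\le\varepsilon,\qquad\ell+\frac\rho2\nu^2=f(x)+\gamma.$$

Maximizing the subgradient inequality at $y_k'$ over $B(y',\varepsilon)$ gives

$$f(x)+\frac\gamma2\ge f(y_k')+\varepsilon\|v_k'\|-\langle y_k'-y',v_k'\rangle.$$

In the limit,

$$c\ge\frac\gamma2+\varepsilon\nu-\frac\rho2\nu^2\ge\frac\gamma2>0.$$

Therefore $\theta''\le a\le\delta$. □

*Proof of Theorem 1.2.* Take $\kappa=1/2$. By Theorem 3.7 and Propositions 3.1 and 4.1, each of (1)–(3) is equivalent to $\delta\le\theta$. For real-valued $f$, Theorems 4.3 and 4.4 show the same for (4). □

## 5. Computing the critical level

**Example 5.1** (Every finite level occurs). Let $0\le\varepsilon<\infty$, and let $\varphi:\mathbb R\to[0,\infty]$ be lower semicontinuous and convex with $\varphi^{-1}(0)=[-\varepsilon,\varepsilon]$. On $\ell^2$, with standard basis $\{e_i\}$, put $f(x)=\sum_i\varphi(x^i)$. Then $\theta=\varepsilon$.

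Indeed, $R_\rho$ acts coordinatewise by a continuous function $\psi$ which vanishes exactly on $[-\varepsilon,\varepsilon]$. Let $\delta<\varepsilon$. On $B(z,\delta)$, the $i$-th coordinate of $R_\rho$ vanishes whenever $|z^i|\le\varepsilon-\delta$. So the image of this ball is bounded and finite-dimensional. If $\delta>\varepsilon$ and $q\in S$, then

$$R_\rho(q+\delta e_i)=\psi(q^i+\delta)e_i$$

has no convergent subsequence. Proposition 3.1 gives $\theta=\varepsilon$. By Remark 3.4, errors above $\varepsilon$ can keep the residuals away from zero for every anchor and every constant parameter.

For $\varphi(t)=(|t|-\varepsilon)_+$ with $\varepsilon>0$, the function $f$ is real-valued. Thus $\varepsilon$ is also the critical level for the values, for every $\kappa$.

**Example 5.2** (Equality in (3.1)). Let $0\le\varepsilon<\delta$ and $\kappa\in\,]0,1]$, and define $s\ge0$ by

$$s^2+(\delta-\varepsilon)^2=\frac{\delta(\delta-\varepsilon)}{\kappa}.$$

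On $\mathbb R\times\ell^2$, let $f$ be the indicator function of $\{s\}\times\{x:\sup_i|x^i|\le\varepsilon\}$. As above, $\theta=\varepsilon$. Put $u=0$ and $x_n=(0,\delta e_n)$. Then $R_\rho x_n=(-s,(\delta-\varepsilon)e_n)$. For $z=0$, and for $z=x_k$ with $k>n$,

$$\langle x_n-z,R_\rho x_n\rangle=\delta(\delta-\varepsilon)=\kappa\|R_\rho x_n\|^2.$$

So $\{x_n\}$ is a stalled $(\rho,\delta)$-run which attains equality in (3.1). For $\varepsilon=0$ and $\kappa=1/2$, its residuals have norm $\sqrt2\,\delta$.

**Example 5.3** (Least squares). Let $T$ be a bounded linear operator, and suppose that $f(x)=\frac12\|Tx-g\|^2$ has a minimizer. Its gradient is $T^*(Tx-g)$. If $T$ is compact, every test sequence has $b=0$, so $\theta=\infty$. Otherwise there is a weakly null sequence $\{y_n\}$ with $T^*Ty_n\not\to0$, and rescaling it shows that $\theta=0$. By Theorem 4.4, the same alternative holds for the values.

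**Example 5.4** (Coercive functions). If $\dim H=\infty$ and $\{f\le m+1\}$ is bounded, then $\theta=0$. Otherwise take a finite $\delta\in\,]0,\theta]$ and $q\in S$. Repeated use of (4.2) gives an orthonormal sequence $\{e_i\}$ such that

$$F_1\big(q+\delta(e_1+\dots+e_n)\big)<m+1\qquad(n\in\mathbb N).$$

These points form an unbounded set, although each lies within $\sqrt2$ of $\{f\le m+1\}$. This is a contradiction.

**Example 5.5** (The half-space matters). Let $\dim H=\infty$. Suppose that bounded subsets of sublevel sets of $f$ are relatively compact, and that $f$ takes a finite value greater than $m$. Then

$$\theta=\theta'=0,\qquad\theta''=\infty.$$

Indeed, (2.4) shows that every test sequence has $a=0$. Thus $c=0$, and $\theta''=\infty$. Next choose $x$ with $m<f(x)<\infty$. Since $J_\rho x\to x$ as $\rho\downarrow0$, we may fix $\rho$ with $J_\rho x\notin S$. For an orthonormal sequence $\{e_k\}$, take a test subsequence of

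$$\big(J_\rho(x+e_k),\ R_\rho(x+e_k)/\rho\big).$$

By (2.5) and Lemma 2.2, it has $b=1/\rho$ and $y=J_\rho x$. Hence $\ell\ge f(y)>m$, and $\theta'=0$.

By Rellich's theorem, this applies on $L^2(\Omega)$, for a nonempty bounded open set $\Omega\subset\mathbb R^N$ and $g\in L^2(\Omega)$, to

$$f(x)=\frac12\int_\Omega|\nabla x|^2-\int_\Omega gx\qquad(x\in H_0^1(\Omega)),$$

extended by $+\infty$. For $\kappa=1$, every run has $f(J_{\rho_n}x_n)\to m$. By compactness, $J_{\rho_n}x_n$ then converges strongly to the unique minimizer, however large the bounded errors are. For the scheme of Theorem 1.1, arbitrarily small errors can keep the values bounded away from $m$, for a suitable anchor and parameter.

The levels $\theta$, $\theta'$, and $\theta''$ are exact when all anchors and resolvent parameters are admitted. For one prescribed anchor and parameter they remain guaranteed levels, but larger errors may also be harmless. We have not determined that finer threshold in general.
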